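\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\title{Why Does the Transformer Filter Track the Kalman Filter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\begin{document}

\maketitle

\begin{abstract}
The Transformer Filter of Goel and Bartlett is a one-layer, causally masked Transformer whose state estimates stay within any prescribed distance of the Kalman Filter's, uniformly in time. We give a shorter proof of this theorem. The reciprocal of a Gaussian kernel is convex, and multiplying by it makes all the attention weights equal. One application of Jensen's inequality therefore controls the softmax, and only a geometric series remains. The proof covers the same filter under the same hypotheses and gives a stronger bound: for a window of $H$ tokens, the factor $H^2/(2e)$ in the required inverse temperature becomes $\log H$, which is the optimal order. The same improvement holds for LQG control.
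\end{abstract}

\section{Introduction}
A Transformer \cite{vaswani2017attention} processes a sequence by averaging its tokens, with weights that depend nonlinearly on the tokens themselves. The Kalman Filter is a linear recursion which uses only its latest estimate and observation. Goel and Bartlett \cite{goel2024can} proved that the first can imitate the second over an infinite horizon. They built a self-attention block, the Transformer Filter, and showed that its estimates are $\varepsilon$-close to the Kalman estimates at all times once its inverse temperature $\beta$ is large enough. Transformers have also been shown to represent filters in continuous time \cite{horvath2023transformers} and in context \cite{akram2026transformers}, but those results concern other architectures and other guarantees. The original proof is the only proof of the theorem of \cite{goel2024can} that we know of.

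The nonlinear part of the problem is a question about a single timestep. How far can a Gaussian-weighted average of $H$ points lie from the center of the kernel, when that center is one of the points? The original proof treats the points one at a time: it splits the average by the triangle inequality, replaces each weight by its numerator, maximizes $\gamma e^{-\beta\gamma^2}$ by calculus, and adds up $H$ worst cases. In this paper we keep the average intact and answer the question in one line.

\subsection{Key contributions}
Our main contribution is the proof of Theorem \ref{thm:filter}, which contains the main theorem of Goel and Bartlett \cite[Theorem 2]{goel2024can} with its explicit constant. We apply Jensen's inequality to the reciprocal of the kernel. The resulting sum has $H$ equal terms, so there is no termwise estimate to make and no function to maximize. This also lowers the dependence of $\beta$ on $H$ from quadratic to logarithmic, and a one-step example shows that the logarithm is necessary.

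We shorten the two accompanying results as well. To realize the filter as a self-attention block, we expand one square and read off the weights. This replaces an existence argument about a space of quartic polynomials, and gives tokens of dimension $n+2$ for an $n$-dimensional state. For control, we subtract the two closed loops at the outset, which removes the disturbances and initial conditions from the calculation.

The tools we use are known. The filter, the controller, the reduction to kernel smoothing, and the plan of passing a one-step error through a stable linear recursion all come from \cite{goel2024can}. The use of Jensen's inequality comes from empirical Bayes theory: our inequality (\ref{eq:jensen}) is a special case of a bound on the score of a Gaussian mixture due to Jiang and Zhang \cite[Lemma A.1]{jiang2009general} and, in several dimensions, to Saha and Guntuboyina \cite[Lemma F.1]{saha2020nonparametric}. A related logarithm appears in the Lipschitz bound of Kim, Papamakarios and Mnih \cite{kim2021lipschitz} for distance-based attention. Our embedding is the classical lift used to bound the rank of a Euclidean distance matrix; see \cite{gower1985properties}. What we add is the application of these ideas to the Transformer Filter. None of the results just mentioned is assumed below.

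\section{Preliminaries}
\subsection{Filtering and Control}
We work in the setting of \cite{goel2024can}. Vectors carry the Euclidean norm, matrices carry the spectral norm, and logarithms are natural. Consider the system
$$x_{t+1} = Ax_t + Bu_t + w_t, \qquad y_t = Cx_t + v_t,$$
with state $x_t \in \mathbb{R}^n$, control $u_t \in \mathbb{R}^m$ and observation $y_t \in \mathbb{R}^p$. Our bounds hold for every realization of the disturbances $w_t, v_t$, which need not be bounded.

In the \textit{filtering} problem $u_t = 0$, and the Kalman Filter with gain $L$ is
\begin{equation} \label{eq:kalman}
\widehat{x}^{\star}_t = (A - LC)\widehat{x}^{\star}_{t-1} + Ly_{t-1}, \qquad \widehat{x}^{\star}_0 = x_0.
\end{equation}
In the \textit{control} problem, the Linear-Quadratic-Gaussian (LQG) controller with gains $L$ and $K$ is
\begin{equation} \label{eq:lqg}
\widehat{x}^{\star}_t = (A + BK - LC)\widehat{x}^{\star}_{t-1} + Ly^{\star}_{t-1}, \qquad u^{\star}_t = K\widehat{x}^{\star}_t,
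\end{equation}
and we write $x^{\star}_t$ and $y^{\star}_t$ for the states and observations of the system it drives.

A matrix is \textit{stable} if its spectral radius is less than $1$. As in \cite{goel2024can}, the gains are stabilizing: $A - LC$ is stable, and in the control problem so is $A + BK$. We need nothing else about them; see \cite{hassibi1999indefinite} for background. The constants in the theorems are expressed through a standard fact.

\begin{fact} \label{fact:stable}
Every stable matrix $F$ can be written as $M\theta M^{-1}$ with $\|\theta\| < 1$.
\end{fact}
Indeed, $P = \sum_{k \geq 0} (F^k)^{\top}F^k \succeq I$ satisfies $F^{\top}PF = P - I$, so the choice $M = P^{-1/2}$ gives $\theta^{\top}\theta = I - P^{-1} \prec I$.

\subsection{Softmax Self-Attention}
A softmax self-attention block with weight matrices $S$ and $V$ maps a finite list of tokens $q_i$ and a query $q$ to
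\begin{equation} \label{eq:attention}
\frac{\sum_i \exp(q^{\top}Sq_i)\, Vq_i}{\sum_j \exp(q^{\top}Sq_j)}.
\end{equation}
Following \cite{goel2024can}, we consider Transformers made of a nonlinear token embedding, one such block, and an MLP block equal to the identity. The block is causally masked with a window of length $H \geq 1$: at time $t$ its tokens are $q_{t-H+1}, \ldots, q_t$ and its query is $q_t$. There is no positional encoding.

\section{Kernel Smoothing via Softmax Self-Attention}
We first give explicit weights for the representation of the Gaussian Nadaraya--Watson estimator in \cite[Theorem 1]{goel2024can}.

\begin{theorem} \label{thm:kernel}
Given $\Sigma \in \mathbb{R}^{d \times d}$ and $W \in \mathbb{R}^{k \times d}$, define
$$\phi(z) = \begin{bmatrix} 1 \\ z \\ z^{\top}\Sigma z \end{bmatrix} \in \mathbb{R}^{d+2}, \qquad
S = \begin{bmatrix} 0 & 0 & -1 \\ 0 & \Sigma + \Sigma^{\top} & 0 \\ -1 & 0 & 0 \end{bmatrix}, \qquad
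V = \begin{bmatrix} 0 & W & 0 \end{bmatrix}.$$
On tokens $q_i = \phi(z_i)$ and query $q = \phi(z)$, the block (\ref{eq:attention}) outputs
$$\frac{\sum_i \exp(-(z - z_i)^{\top}\Sigma(z - z_i))\, Wz_i}{\sum_j \exp(-(z - z_j)^{\top}\Sigma(z - z_j))}.$$
\end{theorem}

\begin{proof}
We have $Vq_i = Wz_i$ and $q^{\top}Sq_i = z^{\top}(\Sigma + \Sigma^{\top})z_i - z^{\top}\Sigma z - z_i^{\top}\Sigma z_i = -(z - z_i)^{\top}\Sigma(z - z_i)$.
\end{proof}

The embedding in \cite{goel2024can} is the vector $\psi(z)$ of all monomials of degree at most two, which has order $d^2$ entries but does not depend on $\Sigma$. Since $\phi = E\psi$ for a matrix $E$, the weights $E^{\top}SE$ and $VE$ give the same conclusion for that embedding.

\section{Filtering}
The central question is:
\begin{center}
\textit{How far can the Transformer Filter drift from the Kalman Filter?}
\end{center}
The Transformer Filter of \cite{goel2024can} starts from $\widehat{x}_0 = \widetilde{x}_0 = x_0$, with $\widetilde{x}_i = 0$ for $i < 0$. At each time $t \geq 1$ it applies a Kalman update to its own previous estimate,
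\begin{equation} \label{eq:update}
\widetilde{x}_t = (A - LC)\widehat{x}_{t-1} + Ly_{t-1},
\end{equation}
and outputs a weighted average of the last $H$ updates,
\begin{equation} \label{eq:average}
\widehat{x}_t = \sum_{i = t-H+1}^{t} \alpha_{i,t}\, \widetilde{x}_i, \qquad
\alpha_{i,t} = \frac{\exp(-\beta\|\widetilde{x}_i - \widetilde{x}_t\|^2)}{\sum_{j = t-H+1}^{t} \exp(-\beta\|\widetilde{x}_j - \widetilde{x}_t\|^2)}.
\end{equation}
By Theorem \ref{thm:kernel} with $\Sigma = \beta I$ and $W = I$, this is a Transformer. Its tokens are $q_i = \phi(\widetilde{x}_i) \in \mathbb{R}^{n+2}$, and for $i \geq 1$ the token $q_i$ is a fixed quadratic embedding of the pair $(\widehat{x}_{i-1}, y_{i-1})$.

\begin{theorem} \label{thm:filter}
Let $A - LC = M\theta M^{-1}$ with $\|\theta\| < 1$, and let $\kappa = \|M\|\|M^{-1}\|$. For every $H \geq 1$, every $\beta > 0$ and every observation sequence, the Transformer Filter and the Kalman Filter (\ref{eq:kalman}) satisfy
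$$\|\widehat{x}_t - \widehat{x}^{\star}_t\| \leq \frac{\kappa}{1 - \|\theta\|}\sqrt{\frac{\log H}{\beta}} \qquad \text{for all } t \geq 0.$$
In particular, for each $\varepsilon > 0$ the error is at most $\varepsilon$ at all times under the condition of \cite[Theorem 2]{goel2024can},
$$\beta \geq \frac{H^2\kappa^2}{2e(1 - \|\theta\|)^2\varepsilon^2}.$$
\end{theorem}

\begin{proof}
Fix $t \geq 1$. The function $g(x) = \exp(\beta\|x - \widetilde{x}_t\|^2)$ is convex, being the exponential of a convex function, and (\ref{eq:average}) gives $\alpha_{i,t}\, g(\widetilde{x}_i) = \alpha_{t,t}$ for each $i$ in the window. By Jensen's inequality,
\begin{equation} \label{eq:jensen}
g(\widehat{x}_t) \leq \sum_{i = t-H+1}^{t} \alpha_{i,t}\, g(\widetilde{x}_i) = H\alpha_{t,t} \leq H,
\qquad \text{so} \qquad
\|\widehat{x}_t - \widetilde{x}_t\| \leq \sqrt{\frac{\log H}{\beta}}.
\end{equation}
Subtracting (\ref{eq:kalman}) from (\ref{eq:update}) and iterating down to $\widehat{x}_0 = \widehat{x}^{\star}_0$ gives
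$$\widehat{x}_t - \widehat{x}^{\star}_t = (\widehat{x}_t - \widetilde{x}_t) + (A - LC)(\widehat{x}_{t-1} - \widehat{x}^{\star}_{t-1})
= \sum_{k=0}^{t-1} M\theta^k M^{-1}(\widehat{x}_{t-k} - \widetilde{x}_{t-k}).$$
The $k$-th term has norm at most $\kappa\|\theta\|^k\sqrt{(\log H)/\beta}$, and summing over $k$ proves the bound. The last claim follows from $\log H \leq H^2/(2e)$, which is $\log s \leq s - 1$ at $s = H^2/e$.
\end{proof}

The order $\sqrt{(\log H)/\beta}$ cannot be improved for this filter. Take any system with $L \neq 0$, let $x_0 = 0$ and $H \geq 2$, and choose $y_0$ with $\|Ly_0\|^2 = (\log H)/\beta$. At time $1$ the window holds $\widetilde{x}_1 = \widehat{x}^{\star}_1 = Ly_0$, with unnormalized weight $1$, and $H - 1$ zeros, each with unnormalized weight $1/H$. Hence
$$\|\widehat{x}_1 - \widehat{x}^{\star}_1\| = \frac{H-1}{2H-1}\,\|Ly_0\| \geq \frac{1}{3}\sqrt{\frac{\log H}{\beta}}.$$

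\section{Control}
The remaining question is:
\begin{center}
\textit{Does the same proof work when the estimates are fed back into the system?}
\end{center}
It does, because (\ref{eq:jensen}) holds however the points $\widetilde{x}_i$ were produced. The controller of \cite{goel2024can} plays $u_t = K\widehat{x}_t$, where $\widehat{x}_t$ is the average (\ref{eq:average}) of the updates
$$\widetilde{x}_t = (A + BK - LC)\widehat{x}_{t-1} + Ly_{t-1}.$$
It faces the same disturbances as the LQG controller (\ref{eq:lqg}), and starts from $x_0 = x^{\star}_0$ and $\widehat{x}_0 = \widetilde{x}_0 = \widehat{x}^{\star}_0$. Define
$$G = \begin{bmatrix} A & BK \\ LC & A + BK - LC \end{bmatrix}.$$
As in the usual separation principle, the change of coordinates $(x, \widehat{x}) \mapsto (x - \widehat{x}, \widehat{x})$ makes $G$ block triangular with diagonal blocks $A - LC$ and $A + BK$. Thus $G$ is stable, and Fact \ref{fact:stable} applies to $\operatorname{diag}(G, G)$. We use this doubled matrix only so that our constants match those of \cite{goel2024can}.

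\begin{theorem} \label{thm:control}
Let $\operatorname{diag}(G, G) = \mathbb{M}\Theta\mathbb{M}^{-1}$ with $\|\Theta\| < 1$. Let $\kappa = \|\mathbb{M}\|\|\mathbb{M}^{-1}\|$ and $c = \|BK\|^2 + \|A + BK - LC\|^2$. For every $H \geq 1$, every $\beta > 0$ and all disturbances,
$$\|x_t - x^{\star}_t\| \leq \frac{\kappa}{1 - \|\Theta\|}\sqrt{\frac{c\log H}{\beta}} \qquad \text{for all } t \geq 0.$$
In particular, for each $\varepsilon > 0$ the error is at most $\varepsilon$ at all times under the condition of \cite[Theorem 3]{goel2024can},
$$\beta \geq \frac{cH^2\kappa^2}{e(1 - \|\Theta\|)^2\varepsilon^2}.$$
\end{theorem}

Without disturbances $x^{\star}_t \to 0$, so the theorem also gives the weak stabilization property $\limsup_t \|x_t\| \leq \varepsilon$.

\begin{proof}
Write $\eta_t = \widehat{x}_t - \widetilde{x}_t$. When we subtract the two closed loops the disturbances cancel, leaving, for $t \geq 1$,
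$$\begin{bmatrix} x_t - x^{\star}_t \\ \widehat{x}_t - \widehat{x}^{\star}_t \end{bmatrix}
= \begin{bmatrix} 0 \\ \eta_t \end{bmatrix} + G\begin{bmatrix} x_{t-1} - x^{\star}_{t-1} \\ \widehat{x}_{t-1} - \widehat{x}^{\star}_{t-1} \end{bmatrix}
= \begin{bmatrix} 0 \\ \eta_t \end{bmatrix} + \sum_{k=1}^{t-1} G^{k-1}\begin{bmatrix} BK \\ A + BK - LC \end{bmatrix}\eta_{t-k}.$$
Only the sum contributes to $x_t - x^{\star}_t$. We have $\|G^j\| = \|\operatorname{diag}(G, G)^j\| \leq \kappa\|\Theta\|^j$, so by (\ref{eq:jensen}) the $k$-th term has norm at most $\kappa\|\Theta\|^{k-1}\sqrt{c(\log H)/\beta}$. Summing over $k$ proves the bound, and $\log H \leq H^2/(2e)$ gives the last claim.
\end{proof}

Theorems \ref{thm:filter} and \ref{thm:control} hold for all stabilizing gains, so they also cover the $H_{\infty}$ filters and controllers of the forms (\ref{eq:kalman}) and (\ref{eq:lqg}) considered in \cite{goel2024can}.

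\end{document}
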